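# A Short Complexity Proof for a Primal-Dual Large-update Interior-point Algorithm for Semi-definite Optimization Based on a Parametric Kernel Function

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao and Zhang studied a large-update interior-point method for semi-definite optimization based on the kernel function $\psi(t)=\frac{t^2-1}{2}-(t-1)e^{p(1/t-1)}$, $1\le p<2$. For a strictly feasible start within a proximity threshold $\tau=O(n)$, a fixed barrier update parameter and their default step size, they obtained the iteration bound $O(p^{-1}\sqrt n(\log n)^2\log\frac n\epsilon)$. This paper gives a short, self-contained proof of that theorem. The new iterate is compared with the average of the scaled primal and dual matrices, whose eigenvalues take a scalar gradient step. The proof needs no derivatives of matrix functions, no majorization and no matrix form of exponential convexity.

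**Keywords** Semi-definite optimization, Kernel function, Interior-point algorithm, Arithmetic-geometric mean inequality, Polynomial complexity

## 1. Introduction

This paper concerns the iteration complexity of large-update primal-dual interior-point methods (IPMs) for semi-definite optimization (SDO). The problem and its dual are

$$(P)\qquad \min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$(D)\qquad \max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\},$$

where $b\in R^m$, the $n\times n$ matrices $C,A_1,\dots,A_m$ are symmetric, and the $A_i$ are linearly independent.

Peng, Roos and Terlaky [5] used self-regular kernel functions to reach the bound $O(\sqrt n\log n\log\frac n\epsilon)$ for large-update IPMs. Bai, El Ghami and Roos [1] simplified the analysis for linear optimization by introducing eligible kernel functions. Their approach was carried over to SDO in [7, 3], and the resulting scheme is the simplest earlier analysis known to us. Following the work of Zhang [8] on the case $p=1$, Zhao and Zhang [9] applied it to

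$$\psi(t)=\frac{t^2-1}{2}+\varphi(t),\qquad \varphi(t)=(1-t)e^{p(\frac1t-1)},\qquad t>0,\quad 1\le p<2. \tag{1}$$

Their main result [9, Theorem 5.9] is the bound $O(p^{-1}\sqrt n(\log n)^2\log\frac n\epsilon)$ for the algorithm of Section 3, with threshold $\tau=O(n)$ and fixed update parameter $\theta$.

The hard part of that scheme is to show that one step decreases the barrier function $\Psi$. This takes three ingredients, all of which [9] quotes from other papers:

1. the matrix exponential convexity inequality of [5], which rests on inequalities for the singular values of a product;
2. a bound on the second derivative of $\Psi$ along directions that do not commute with the current matrix [8, Lemma 4.1];
3. four lemmas that turn this bound into a step size and a decrease [1, Lemmas 4.2–4.5].

We replace all three by one observation. Although the scaled primal and dual directions need not commute with the scaled iterate $V$, their sum does. After a step of size $\alpha$, the *average* of the scaled primal and dual matrices is $V-\frac\alpha2\psi'(V)$, and Taylor's formula in one variable estimates its barrier value. The eigenvalues of the new scaled iterate lie below those of the average, and a trace identity shows that the total shortfall is of order $\alpha^2$. Lemmas 5.1 and 5.2 make this precise. They give the same decrease as [9] for the same step size, and the deepest fact they use is the Courant–Fischer theorem.

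The eigenvalue comparison is a case of the arithmetic-geometric mean inequality of Bhatia and Kittaneh [2]; we include a proof. Working with the sum and the difference of the two directions is familiar from the analysis of full Newton steps [6, 4]. The estimates of Section 4 and the final count are compact versions of those in [1, 8, 9]. Our contribution is the proof of the decrease, which we have not seen elsewhere. No result of the cited papers is assumed.

Section 2 recalls the search direction and Section 3 states the algorithm. Section 4 treats the kernel and barrier functions. Section 5 proves the decrease and the iteration bound, and Section 6 contains closing remarks.

We use the following notation. $E$ is the identity matrix, $F\bullet G=\mathrm{Tr}(F^TG)$, and $\|\cdot\|$ is the Frobenius norm. For symmetric matrices, $F\succeq G$ ($F\succ G$) means that $F-G$ is positive semi-definite (definite), and $\lambda_1(F)\ge\dots\ge\lambda_n(F)$ are the eigenvalues of $F$. Logarithms are natural.

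## 2. Preliminaries

For $V=Q^T\mathrm{diag}(v_1,\dots,v_n)Q\succ0$ with $Q$ orthogonal, put

$$\psi'(V)=Q^T\mathrm{diag}(\psi'(v_1),\dots,\psi'(v_n))Q,\qquad \Psi(V)=\sum_{i=1}^n\psi(v_i),\qquad \sigma(V)=\|\psi'(V)\|.$$

In the notation of [9], $\sigma=2\delta$.

A triple $(X,y,S)$ is *strictly feasible* if it satisfies the equations of $(P)$ and $(D)$ and $X,S\succ0$. For such a triple and $\mu>0$, the Nesterov–Todd scaling is

$$D=\Big(X^{\frac12}\big(X^{\frac12}SX^{\frac12}\big)^{-\frac12}X^{\frac12}\Big)^{\frac12},\qquad V=\frac1{\sqrt\mu}D^{-1}XD^{-1}=\frac1{\sqrt\mu}DSD.$$

Since $V^2=D^{-1}XSD/\mu$, the eigenvalues of $V$ are the square roots of those of $XS/\mu$. In particular, $X\bullet S=\mu\|V\|^2$. We write $\Psi(X,S;\mu)=\Psi(V)$.

With $\bar A_i=DA_iD/\sqrt\mu$, the search direction is defined by

$$\bar A_i\bullet D_X=0\quad(1\le i\le m),\qquad \sum_{i=1}^m\Delta y_i\bar A_i+D_S=0,\qquad D_X+D_S=-\psi'(V), \tag{2}$$

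$$\Delta X=\sqrt\mu\,DD_XD,\qquad \Delta S=\sqrt\mu\,D^{-1}D_SD^{-1}. \tag{3}$$

A step along $(\Delta X,\Delta y,\Delta S)$ preserves the equations of $(P)$ and $(D)$. System (2) says that $D_S$ and $D_X$ are the orthogonal projections of $-\psi'(V)$ onto the span of the $\bar A_i$ and onto its orthogonal complement. It therefore has a unique solution, the matrices $D_X,D_S$ are symmetric, and

$$\|D_X\|\le\sigma(V),\qquad \|D_S\|\le\sigma(V),\qquad \|D_X-D_S\|=\sigma(V). \tag{4}$$

## 3. A generic primal-dual algorithm for SDO

The algorithm is that of [9].

> **Algorithm 1**
>
> **Input:** $\tau\ge1$, $\epsilon>0$, $0<\theta<1$, and a strictly feasible $(X,y,S)$ with $\Psi(X,S;1)\le\tau$.
>
> Set $\mu:=1$. While $n\mu\ge\epsilon$, perform the following *outer iteration*:
>
> 1. Set $\mu:=(1-\theta)\mu$.
> 2. While $\Psi(X,S;\mu)>\tau$, perform an *inner iteration*: solve (2)–(3), choose a step size $\alpha$, and set $(X,y,S):=(X,y,S)+\alpha(\Delta X,\Delta y,\Delta S)$.

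The default step size is also that of [9], namely

$$\tilde\alpha=\frac1{\psi''(s)},\qquad\text{where } s\in(0,1)\text{ solves }\ \psi'(s)=-2\sigma(V). \tag{5}$$

The algorithm may instead use any step, for example one found by a line search, that keeps strict feasibility and decreases $\Psi$ at least as much as $\tilde\alpha$ does.

## 4. Properties of the Kernel (Barrier) Function

Write $x=1/t$, $g=e^{p(x-1)}$ and $q=1+px(x-1)$. Differentiating (1) gives

$$\varphi'(t)=-qg,\qquad \psi'(t)=t-qg,\qquad \psi''(t)=1+px^3\big(2+p(x-1)\big)g. \tag{6}$$

Since $q\ge1-p/4>0$, the function $\varphi$ is decreasing. The factors $x^3$, $2+p(x-1)$ and $g$ are positive and increase with $x$, so $\psi''>1$ and $\psi''$ is decreasing in $t$. Also $\psi(1)=\psi'(1)=0$, and $\psi'(t)\to-\infty$ as $t\to0^+$. Hence (5) determines $s$ uniquely whenever $\sigma(V)>0$.

**Lemma 4.1**
Let $V\succ0$. Then:

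(a) $0\le2\Psi(V)\le\sigma(V)^2$;

(b) $\|V\|\le\sqrt n+\sqrt{2\Psi(V)}$;

(c) if $\Psi(V)\le\tau$ and $0<\theta<1$, then
$$\Psi\Big(\frac V{\sqrt{1-\theta}}\Big)\le L:=\tau+\frac{\theta}{2(1-\theta)}\big(\sqrt n+\sqrt{2\tau}\big)^2.$$

*Proof*
Since $\psi''>1$, we have $\psi(a)\ge\psi(t)+\psi'(t)(a-t)+\frac12(a-t)^2$ for all $a,t>0$. Taking $t=1$ gives $\psi(a)\ge\frac12(a-1)^2$. Taking $a=1$ and completing the square gives $\psi(t)\le\frac12\psi'(t)^2$. Summing over the eigenvalues, we get
$$\|V-E\|^2\le2\Psi(V)\le\sigma(V)^2,$$
which yields (a) and (b). Since $\varphi$ is decreasing, $\Psi(\beta V)\le\Psi(V)+\frac12(\beta^2-1)\|V\|^2$ for $\beta\ge1$. With $\beta=(1-\theta)^{-1/2}$, part (c) follows from (b). $\square$

Put $\ell(r)=2+\log(2r+1)$ for $r>0$. The function $r/\ell(r)^2$ is increasing, because $\ell\ge2$ makes its logarithmic derivative $\frac1r-\frac4{(2r+1)\ell(r)}$ positive.

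**Lemma 4.2**
If $\sigma\ge1$ and $\psi'(s)=-2\sigma$, then
$$\frac{2\sigma}s\le\psi''(s)\le\frac9p\,\sigma\,\ell(\sigma)^2.$$

*Proof*
Use (6) at $t=s$, where $x>1$ and $qg=2\sigma+s$. Since $1\le p<2$,
$$\tfrac34x^2\le1+x(x-1)\le q\le px^2,\qquad 2\le2+p(x-1)\le2x.$$
The lower bound follows from $s\psi''(s)\ge2px^2g\ge qg\ge2\sigma$.

For the upper bound, $q\ge1$ gives $g\le2\sigma+1$, so $px\le\ell(\sigma)$. Likewise $q\ge\frac34x^2$ gives $x^2g\le\frac43(2\sigma+1)\le4\sigma$. Therefore
$$\psi''(s)\le1+2px^4g\le1+8px^2\sigma\le9px^2\sigma\le\frac9p\,\sigma\,\ell(\sigma)^2.\qquad\square$$

## 5. Analysis of the Algorithm for SDO

We first compare the product of two matrices with their average. The inequality $w_i\le\lambda_i(U)$ below is due to Bhatia and Kittaneh [2].

**Lemma 5.1**
Let $F,G\succeq sE$ be symmetric, with $s>0$, and let $U=\frac12(F+G)$. Let $w_1\ge\dots\ge w_n$ be the square roots of the eigenvalues of $FG$. Then
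$$s\le w_i\le\lambda_i(U)\quad(1\le i\le n),\qquad \sum_{i=1}^n\big(\lambda_i(U)-w_i\big)\le\frac{\|F-G\|^2}{8s}.$$

*Proof*
The matrix $FG$ is similar to $H=F^{\frac12}GF^{\frac12}$, and $H\succeq sF\succeq s^2E$. So $w_i\ge s$.

Let $z$ lie in the span of orthonormal eigenvectors of $H$ for $w_1^2,\dots,w_i^2$, and put $\xi=F^{\frac12}z$. Then $\xi^TG\xi=z^THz\ge w_i^2\,z^Tz=w_i^2\,\xi^TF^{-1}\xi$. Every eigenvalue $a$ of $F$ satisfies $a+w_i^2/a\ge2w_i$, so
$$\xi^TU\xi\ge\tfrac12\,\xi^T\big(F+w_i^2F^{-1}\big)\xi\ge w_i\,\xi^T\xi.$$
These vectors $\xi$ form an $i$-dimensional subspace, and the Courant–Fischer theorem gives $\lambda_i(U)\ge w_i$.

Finally, since $\lambda_i(U)+w_i\ge2s$,
$$2s\sum_{i=1}^n\big(\lambda_i(U)-w_i\big)\le\sum_{i=1}^n\big(\lambda_i(U)^2-w_i^2\big)=\|U\|^2-F\bullet G=\tfrac14\|F-G\|^2.\qquad\square$$

Now consider an inner iteration, and write $\sigma=\sigma(V)$. As $\Psi(V)>\tau\ge1$, Lemma 4.1(a) gives $\sigma>1$, so Lemma 4.2 applies. Let $(X_+,y_+,S_+)$ be the triple after a step of size $\alpha$, and let $V_+$ be its scaled matrix for the same $\mu$.

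**Lemma 5.2**
If $0<\alpha\le\tilde\alpha$, then $(X_+,y_+,S_+)$ is strictly feasible and
$$\Psi(V_+)\le\Psi(V)-\tfrac14\alpha\sigma^2.$$

*Proof*
Take $s$ from (5) and put $M=\psi''(s)$, so that $\alpha M\le1$. Since $\psi'$ increases and $\psi''$ decreases,
$$\psi'\ge-2\sigma\quad\text{and}\quad\psi''\le M\qquad\text{on }[s,\infty). \tag{7}$$

*Feasibility.* Each eigenvalue $v_i$ of $V$ satisfies $\psi'(v_i)\ge-\sigma$. Hence $v_i>s$ and
$$\sigma\le\psi'(v_i)-\psi'(s)\le M(v_i-s),$$
which gives $v_i\ge s+\alpha\sigma$. By (4),
$$F:=V+\alpha D_X\succeq sE,\qquad G:=V+\alpha D_S\succeq sE.$$
Thus $X_+=\sqrt\mu\,DFD$ and $S_+=\sqrt\mu\,D^{-1}GD^{-1}$ are positive definite. Moreover $X_+S_+/\mu=DFGD^{-1}$, so the eigenvalues of $V_+$ are the numbers $w_i$ of Lemma 5.1.

*From $V$ to the average.* By (2), $U=\frac12(F+G)=V-\frac\alpha2\psi'(V)$. Its eigenvalues are, in some order, the numbers $v_i-\frac\alpha2\psi'(v_i)$. They are at least $s$ because $U\succeq sE$. Taylor's formula and (7) give
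$$\Psi(U)\le\sum_{i=1}^n\Big(\psi(v_i)-\frac\alpha2\psi'(v_i)^2+\frac{M\alpha^2}8\psi'(v_i)^2\Big)\le\Psi(V)-\frac38\alpha\sigma^2. \tag{8}$$

*From the average to $V_+$.* By (4), $\|F-G\|=\alpha\sigma$. Using (7), Lemma 5.1 and the bound $2\sigma/s\le M$ of Lemma 4.2, we get
$$\Psi(V_+)-\Psi(U)\le2\sigma\sum_{i=1}^n\big(\lambda_i(U)-w_i\big)\le\frac{2\sigma}s\cdot\frac{\alpha^2\sigma^2}8\le\frac18\alpha\sigma^2. \tag{9}$$

Adding (8) and (9) proves the lemma. $\square$

**Lemma 5.3**
Each outer iteration contains at most
$$K:=36\,p^{-1}\sqrt{2L}\ \ell\big(\sqrt{2L}\big)^2$$
inner iterations, where $L$ is as in Lemma 4.1(c).

*Proof*
Put $r_0=\sqrt{2L}$. Let $r$ and $r_+$ be the values of $\sqrt{2\Psi}$ before and after an inner iteration. The update of $\mu$ replaces $V$ by $V/\sqrt{1-\theta}$, and inner iterations decrease $\Psi$. Lemma 4.1 therefore gives $r\le r_0$ and $r\le\sigma$. By Lemma 5.2 with $\alpha=\tilde\alpha$, and by Lemma 4.2,
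$$2r(r-r_+)\ge r^2-r_+^2\ge\frac{\sigma^2}{2\psi''(s)}\ge\frac{p\,\sigma}{18\,\ell(\sigma)^2}\ge\frac{p\,r}{18\,\ell(r)^2}\ge\frac{p\,r}{18\,\ell(r_0)^2}.$$
So the nonnegative quantity $\sqrt{2\Psi}$ starts at no more than $r_0$ and drops by at least $p/(36\,\ell(r_0)^2)$ in each inner iteration. $\square$

**Theorem 5.4**
Let $1\le p<2$, $\tau\ge1$, $0<\theta<1$ and $0<\epsilon\le n$. Run Algorithm 1, with the step sizes of Section 3, from a strictly feasible triple with $\Psi(X,S;1)\le\tau$. It stops after at most
$$\frac{36}p\sqrt{2L}\,\Big(2+\log\big(2\sqrt{2L}+1\big)\Big)^2\Big(1+\frac1\theta\log\frac n\epsilon\Big) \tag{10}$$
inner iterations. Its output is strictly feasible and satisfies $n\mu<\epsilon$ and $X\bullet S<\big(1+\sqrt{2\tau/n}\big)^2\epsilon$.

In particular, suppose that $\tau=O(n)$ and $\theta=\Theta(1)$, the latter meaning that $\theta$ stays bounded away from $0$ and $1$. For $n\ge2$ and $\epsilon\le n/2$, an $\epsilon$-approximate solution of $(P)$ and $(D)$ is obtained in
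$$O\Big(p^{-1}\sqrt n\,(\log n)^2\log\frac n\epsilon\Big)$$
iterations. This holds whether accuracy is measured by $n\mu$ or, after rescaling the input tolerance, by the duality gap $X\bullet S$.

*Proof*
The $k$-th outer iteration takes place only if $\epsilon\le n(1-\theta)^{k-1}\le ne^{-\theta(k-1)}$. So there are at most $1+\theta^{-1}\log(n/\epsilon)$ outer iterations, and Lemma 5.3 gives (10).

Strict feasibility is maintained by Lemma 5.2. At termination $n\mu<\epsilon$ and $\Psi(V)\le\tau$, so Lemma 4.1(b) yields
$$X\bullet S=\mu\|V\|^2\le n\mu\big(1+\sqrt{2\tau/n}\big)^2<\big(1+\sqrt{2\tau/n}\big)^2\epsilon.$$

If $\tau=O(n)$ and $\theta=\Theta(1)$, then $L=O(n)$ and (10) has the stated order. To obtain $X\bullet S<\epsilon$, run the algorithm with tolerance $\epsilon/(1+\sqrt{2\tau/n})^2$. This adds only $O(1)$ to $\log(n/\epsilon)$. $\square$

The second part of the theorem is [9, Theorem 5.9]. Our reading of $\theta=\Theta(1)$ is the one needed there for $L=O(n)$. The conditions $n\ge2$ and $\epsilon\le n/2$ only keep the logarithms in the $O$-bound away from zero.

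## 6. Concluding Remarks

We have reproved the theorem of Zhao and Zhang for the same algorithm, the same default step size and the whole range $1\le p<2$. The matrix analysis reduces to Lemma 5.1, and all differentiation takes place in one real variable. Nothing is lost in the estimate per outer iteration: Lemma 5.3 is the bound of [9, Lemma 5.8] at $\Psi_0=L$, with the constant $48$ replaced by $36$. Since the algorithm is unchanged, we refer to [9] for numerical results.

The proof of Lemma 5.2 does not depend on the formula (1). It uses only that $\psi''$ is positive and decreasing, that the point $s$ in (5) exists, and that $s\psi''(s)+\psi'(s)\ge0$. The last inequality is the scalar condition behind exponential convexity, needed here at a single point. The eligible kernel functions of [1] have all of these properties, so the same argument proves the decrease estimate in SDO for each of them.

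## References

1. Y.Q. Bai, M. El Ghami & C. Roos: A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. *SIAM J. Optim.*, 15(1), (2004), pp. 101–128.
2. R. Bhatia & F. Kittaneh: On the singular values of a product of operators. *SIAM J. Matrix Anal. Appl.*, 11(2), (1990), pp. 272–277.
3. M. El Ghami, Y.Q. Bai & C. Roos: Kernel-function based algorithms for semidefinite optimization. *RAIRO Oper. Res.*, 43(2), (2009), pp. 189–199.
4. E. de Klerk: *Aspects of Semidefinite Programming: Interior Point Algorithms and Selected Applications*, (2002), Kluwer, Dordrecht.
5. J. Peng, C. Roos & T. Terlaky: Self-regular functions and new search directions for linear and semidefinite optimization. *Math. Program.*, 93, (2002), pp. 129–171.
6. C. Roos, T. Terlaky & J.-Ph. Vial: *Theory and Algorithms for Linear Optimization: An Interior Point Approach*, (1997), Wiley, Chichester.
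7. G.Q. Wang, Y.Q. Bai & C. Roos: Primal-dual interior-point algorithms for semidefinite optimization based on a simple kernel function. *J. Math. Model. Algorithms*, 4(4), (2005), pp. 409–433.
8. M.W. Zhang: A large-update interior-point algorithm for convex quadratic semi-definite optimization based on a new kernel function. *Acta Math. Sin. (Engl. Ser.)*, 28(11), (2012), pp. 2313–2328.
9. D. Zhao & M. Zhang: A primal-dual large-update interior-point algorithm for semi-definite optimization based on a new parametric kernel function. *Stat. Optim. Inf. Comput.*, 1(1), (2013), DOI: 10.19139/soic.v1i1.8.
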